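\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Sample Complexity of Globally Optimal Actor-Critic\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic methods improve a parameterized policy with the help of an estimate of its action-value function. For a general smooth policy class whose action-value functions are linear in $p$ known features, existing analyses guarantee only a stationary point of the return, unless coverage or further structure is assumed. This work shows that linearity alone suffices to find a globally optimal parameter, and determines the cost of doing so. We give an actor-critic method, valid in continuous state and action spaces, that returns a $\sqrt\epsilon$-optimal parameter with squared gradient norm at most $\epsilon$. With $d$ policy parameters and effective horizon $H$, it uses $\tilde O(e^{O(p)}H^{p/2+O(1)}d/\epsilon)$ transitions, collected in a number of batches logarithmic in $1/\epsilon$. It needs no assumption on mixing, feature conditioning, Bellman completeness, importance weights or gradient domination. A lower bound shows that the factors $d$, $1/\epsilon$ and $H^{p/2}$ are jointly necessary. When policy densities are bounded, as for truncated Gaussian and Boltzmann policies, the dependence on $p$ falls to $p^{O(H)}$, and this exponent is optimal up to a factor $\log H$. The guarantees concern samples: the method searches a net of the parameter space.
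\end{abstract}

\section{Introduction}\label{sec:intro}

An actor-critic method has two components \citep{konda}. The critic estimates the action-value function of a policy $\pi_\theta$, and the actor uses that estimate to increase the expected discounted return $J(\theta)$. Because $J$ is not concave, the usual goal is a parameter with $\|\nabla J(\theta)\|^2\le\epsilon$.

\citet{kkr} analyzed this goal in continuous spaces, for smooth policies whose action-value functions are linear in $p$ given features. Their main result (Theorem 3 there) assumes a critic whose error after $k$ steps is $O(k^{-b})$, and bounds the number of actor updates by $K_\epsilon=O(\epsilon^{-1/\min\{b,1/2\}})$. Update $k$ draws a fresh batch of order $k$ transitions. At best, then, the theorem gives $O(\epsilon^{-2})$ batches and $O(\epsilon^{-4})$ transitions. It does not control the quality of the stationary point, and their experiments show that this quality can be poor. We ask whether the same assumptions allow one to maximize $J$, and with how many samples.

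\medskip\noindent{\bf Global Optimality of Actor-Critic.}
Let $d$ be the number of policy parameters and $H=1/(1-\gamma)$. We construct a single data set from which the critic evaluates the return and its gradient throughout a fine net of parameters. The actor then finds a point that is both $\epsilon$-stationary and within $\sqrt\epsilon$ of the best parameter of norm at most $R$ (Theorem \ref{thm:main}). The radius $R$ enters the sample size only through $\log R$. Combining the upper bounds with the lower bounds of Theorem \ref{thm:lower}, the minimax number of transitions for this task is, for $\gamma\ge1/2$, fixed smoothness constants, and up to logarithms,
\[
e^{\pm O(p)}\,H^{p/2\pm O(1)}\,\frac d\epsilon .
\]
For policies with bounded densities, the factor multiplying $d/\epsilon$ is instead a polynomial in $p$ of degree $\tilde\Theta(H)$. Table \ref{tab:rates} compares these results with earlier ones.

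\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
Reference & Samples & Guarantee & Further conditions\\\hline
\citet{kkr} & $O(\epsilon^{-4})$ at best & stationary & critic convergence rate\\
\citet{xwl} & $\tilde O(\epsilon^{-2})$ & stationary & mixing, feature conditioning\\
\citet{paczolay} & $O(\epsilon^{-3/2})$ & stationary & none (uses no critic)\\
\citet{montenegro} & $\tilde O(d/\epsilon)$ & stationary & bounded trajectory $\chi^2$ (no critic)\\\hline
Corollary \ref{cor:one} & $\tilde O(C^pH^{(p+15)/2}d/\epsilon)$ & global and stationary & none\\
Theorem \ref{thm:lower}(i) & $\Omega((H/4)^{(p-3)/2}d/\epsilon)$ & global & \\\hline
Corollary \ref{cor:multi} & $\tilde O(p^{O(H)}d/\epsilon)$ & global and stationary & bounded policy densities\\
Theorem \ref{thm:lower}(ii) & $p^{\Omega(H/\log H)}d/\epsilon$ & global & four actions
\end{tabular}
\caption{Sample complexities, with $\epsilon$ measuring the squared gradient norm and the squared optimality gap. The first four rows suppress problem-dependent constants.}
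\label{tab:rates}
\end{table}

Work since \citet{kkr} has lowered the cost of stationarity for actor-critic to $\tilde O(\epsilon^{-2})$ \citep{xwl,olshevsky}. Variance-reduced policy gradient attains $O(\epsilon^{-3/2})$ without dependence on dimension \citep{xgg,paczolay}. By reusing trajectories, \citet{montenegro} reach $\tilde O(d/\epsilon)$, provided that the $\chi^2$-divergence between the trajectory laws of any two policies is uniformly bounded. None of these rates comes with a guarantee on the return.

Global guarantees have required more structure. Examples are finite spaces \citep{nkumar,hamza}, linear transition models \citep{lin}, coverage with a small transfer error \citep{agarwal}, and gradient domination \citep{sherman}. \citet{weisz23} obtain polynomial bounds when the action-value function of \emph{every} policy is linear. We assume linearity only for the policies $\pi_\theta$. This condition is called partial $q^\pi$-realizability by \citet{karimi}, who prove computational hardness under it. Our results address its statistical complexity. Without a critic, one can evaluate each point of a net separately, at a cost exponential in $d$. One can also use the trajectory trees of \citet{kearns}, for which the exponent of $1/\epsilon$ grows with $H$ and with the number of actions.

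Several ingredients come from earlier work. Stabilizing value estimates with anchors whose convex hull contains the other features goes back to \citet{tvr}; see also \citet{yang} and \citet{zanette19}. Growing a core set as new features appear is as in \citet{yin}, and exploring through spanning sets of expected features is as in \citet{mhammedi}. The differentiated Bellman equation is used by \citet{ni} under Bellman completeness. Multi-step targets are used to stabilize an off-policy critic by \citet{ckm}. Here the anchors are signed distributions reached by switching policies within a trajectory, and they are discovered from the initial state alone. To count them, we prove a sequential counterpart of the polytope approximation theorem of \citet{nnr}, using a polarity between caps of the kind developed by \citet{arya}. Our lower bounds borrow the spherical caps used by \citet{zanette21} against non-adaptive learners, and the low-degree polynomials on the hypercube used by \citet{weisz22}.

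Section \ref{sec:prob} states the problem. Section \ref{sec:alg} builds the method and bounds the error of its critic. Section \ref{sec:generic} gives the main theorem for a generic block length, and Section \ref{sec:rates} specializes it. Section \ref{sec:lower} contains the lower bounds.

\section{Reinforcement Learning}\label{sec:prob}

Consider a Markov decision process $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ with measurable state and action spaces, discount $\gamma\in(0,1)$ and initial state $s_0$. Write $x=(s,a)$ for a state-action pair. The policies $\pi_\theta(a\mid s)$, $\theta\in\R^d$, are densities whose support does not depend on $\theta$. Define
\[
Q_\theta(x)=\E_\theta\Big[\sum_{t\ge0}\gamma^tr(x_t)\,\Big|\,x_0=x\Big],\qquad
J(\theta)=\E_{a\sim\pi_\theta(\cdot\mid s_0)}Q_\theta(s_0,a),\qquad
J_R^\star=\max_{\|\theta\|\le R}J(\theta).
\]
Norms are Euclidean, $\B$ is the unit ball of $\R^p$, and $C$ denotes absolute constants.

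\begin{assumption}\label{as:reg}
The reward satisfies $|r|\le1$. For every $(s,a)$, the score $\nabla\log\pi_\theta(a\mid s)$ is $L_\Theta$-Lipschitz in $\theta$ and has norm at most $B$, where $B\ge1$.
\end{assumption}

\begin{assumption}\label{as:lin}
There is a bounded feature map $\varphi:\mathcal S\times\mathcal A\to\R^p$ such that, for every $\theta$, $Q_\theta=\xi_\theta^\top\varphi$ for some $\xi_\theta\in\R^p$.
\end{assumption}

Up to scaling of the reward, these are Assumptions 1 and 2 of \citet{kkr}, together with the exact linear representation used in the proof of their Theorem 2. We omit their hypothesis on the convergence rate of the critic. The learner knows $s_0$, $\varphi$, the policy class and the constants, but not $\mathbb P$ or $r$. It observes trajectories started at $s_0$, and we count transitions.

The policy gradient theorem \citep{sutton} gives
\begin{equation}\label{eq:bounds}
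|Q_\theta|,\ |J|\le H,\qquad \|\nabla Q_\theta\|,\ \|\nabla J\|\le BH^2 .
\end{equation}
Under Assumption \ref{as:reg}, $\nabla J$ is Lipschitz with constant $L=L_\Theta H^2+2B^2H^3$ \citep{zhang}.

We normalize the features once. Passing to their span, assume that they span $\R^p$. By John's theorem \citep{agm}, a linear change of coordinates places the closed convex hull of $\{\pm\varphi(x)\}$ between $\B$ and $\sqrt p\,\B$. Hence
\begin{equation}\label{eq:john}
\|\varphi(x)\|\le\sqrt p\quad\text{for all }x,\qquad \|\xi\|\le\sup_x|\xi^\top\varphi(x)|\quad\text{for all }\xi\in\R^p .
\end{equation}
This step uses no data and assumes nothing about which features are reachable.

\section{From Bellman Equations to Anchored Actor-Critic}\label{sec:alg}

A Bellman equation relates the value at one feature vector to the discounted value at a successor. Suppose that a finite set of feature vectors has all its successors, under all policies, inside a slight enlargement of its symmetric convex hull. The discount then outweighs the enlargement, and the equations at these few vectors determine every policy's value stably. We construct such a set from samples.

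Fix a block length $h\ge1$, an enlargement $\lambda>1$ and a damping factor $\rho\in(0,1)$ with
\begin{equation}\label{eq:adm}
\gamma^h\lambda\le\rho^2,\qquad 1-\rho\ge\frac1{3H}.
\end{equation}
Put $\bar\gamma=\gamma^h/\rho$, so that $\bar\gamma\lambda\le\rho$. The next assumption is used only when $h>1$.

\begin{assumption}\label{as:dens}
There are a known policy $\beta$ and a constant $A\ge1$ with $\pi_\theta(a\mid s)\le A\,\beta(a\mid s)$ for all $\theta,s,a$.
\end{assumption}

Let $\kappa=A^{h-1}$, with $\kappa=1$ if $h=1$. Given $\epsilon,\delta\in(0,1)$ and $R\ge1$, define the accuracy and the actor step length
\begin{equation}\label{eq:par}
\eta=\frac{\sqrt\epsilon}{2400\,h\lambda BH^3},\qquad \alpha=\frac{\sqrt\epsilon}{8L}.
\end{equation}
Let $\Theta$ be an $(\alpha/4)$-net of the ball of radius $R'=R+21H/\sqrt\epsilon$ in $\R^d$, with $|\Theta|\le(1+8R'/\alpha)^d$. Let $\mathcal U$ be a $(1/2)$-net of the unit sphere of $\R^d$, with $|\mathcal U|\le5^d$.

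\medskip\noindent{\bf Words and Their Moments.}
A \emph{letter} is an element of $\Sigma=\Theta\cup(\Theta\times\mathcal U)$. Each letter specifies a policy $\pi_\theta$ and a weight on path segments of length $t\le h$:
\[
f_\theta=1,\qquad f_{(\theta,u)}(x_1,\dots,x_t)=\frac1{hB}\sum_{i=1}^tu^\top\nabla\log\pi_\theta(a_i\mid s_i)\in[-1,1].
\]
A \emph{word} of depth $j\ge0$ is a string $w=\sigma_0\sigma_1\cdots\sigma_j$ of letters. To execute it, start at $s_0$, take one action from the policy of $\sigma_0$, and then take $h$ actions from the policy of each later letter. This produces pairs $x_0,\dots,x_{jh}$ and the weight
\[
W_w=\rho^jf_{\sigma_0}(x_0)\prod_{i=1}^jf_{\sigma_i}(x_{(i-1)h+1},\dots,x_{ih}).
\]
With expectations taken under the execution of $w$ and of $w\sigma$ respectively, define
\[
m_w=\E[W_w\varphi(x_{jh})],\qquad
r_{w\sigma}=\E\Big[W_w\,f_\sigma(x_{jh+1},\dots,x_{jh+h})\sum_{t=0}^{h-1}\gamma^tr(x_{jh+t})\Big].
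\]
Then $\|m_w\|\le\rho^j\sqrt p$. At depth zero, $m_w$ is known without sampling, and we set $\hat m_w=m_w$.

\begin{lemma}\label{lem:bell}
Let $\sigma=(\theta,u)$ and $\zeta_\sigma=\partial_u\xi_\theta/(hB)$. Then $\|\xi_\theta\|\le H$ and $\|\zeta_\sigma\|\le H^2$, and for every word $w$,
\begin{gather}
\xi_\theta^\top(m_w-\bar\gamma m_{w\theta})=r_{w\theta},\label{eq:b1}\\
\zeta_\sigma^\top(m_w-\bar\gamma m_{w\theta})=r_{w\sigma}+\bar\gamma\,\xi_\theta^\top m_{w\sigma},\label{eq:b2}\\
J(\theta)=\xi_\theta^\top m_\theta,\qquad u^\top\nabla J(\theta)=hB\,(\xi_\theta^\top m_\sigma+\zeta_\sigma^\top m_\theta).\label{eq:b3}
\end{gather}
\end{lemma}

\begin{proof}
The vector $\xi_\theta$ is a fixed linear function of the values of $Q_\theta$ at $p$ pairs with independent features. It is therefore differentiable, and $\partial_uQ_\theta=hB\,\zeta_\sigma^\top\varphi$. The norm bounds follow from \eqref{eq:bounds} and \eqref{eq:john}.

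Let $Y=\sum_{t<h}\gamma^tr(x_t)+\gamma^hQ_\theta(x_h)$. The $h$-step Bellman equation and its derivative are
\[
Q_\theta(x_0)=\E_\theta[Y\mid x_0],\qquad
\partial_uQ_\theta(x_0)=\E_\theta\big[hB\,f_\sigma(x_1,\dots,x_h)\,Y+\gamma^h\partial_uQ_\theta(x_h)\mid x_0\big].
\]
Differentiation under the expectation is valid because the likelihood ratio of the block between $\theta'$ and $\theta$ lies within $e^{\pm hB\|\theta'-\theta\|}$. Apply both equations at the last pair produced by $w$, multiply by $W_w$, and take expectations. The Markov property gives \eqref{eq:b1} and \eqref{eq:b2}. The definition of $J$ and its derivative give \eqref{eq:b3}.
\end{proof}

\noindent{\bf Finding the Anchors.}
To \emph{sample} a word $w$ of depth $j$, draw $n$ independent trajectories. Each executes $w$, takes $h-1$ further actions from $\beta$, and stops on observing $s'=s_{(j+1)h}$. It thus uses $(j+1)h$ transitions. Let $I_\theta$ be the product of $\pi_\theta/\beta$ over those $h-1$ actions. If $h=1$, then $I_\theta=1$ and $\beta$ is not needed.

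For each letter $\sigma$ with parameter $\theta$, average over the trajectories the quantities
\begin{equation}\label{eq:est}
\rho\,W_wI_\theta\,\E_{a'}[f_\sigma\,\varphi(s',a')]
\qquad\text{and}\qquad
W_wI_\theta\,\E_{a'}[f_\sigma]\sum_{t=0}^{h-1}\gamma^tr(x_{jh+t}).
\end{equation}
Here $a'\sim\pi_\theta(\cdot\mid s')$, and $f_\sigma$ is evaluated on $x_{jh+1},\dots,x_{jh+h-1},(s',a')$. The averages are unbiased for $m_{w\sigma}$ and $r_{w\sigma}$. Let $\hat m_{w\sigma}$ be the projection of the first onto $\rho^{j+1}\sqrt p\,\B$, and let $\hat r_{w\sigma}$ be the second. The same $n$ trajectories serve all letters.

Call $v_1,v_2,\ldots\in\sqrt p\,\B$ an \emph{escaping sequence} if, for every $i$,
\[
v_i\notin\lambda\conv\big(\eta\B\cup\{\pm v_1,\dots,\pm v_{i-1}\}\big).
\]
Let $N\ge1$ be any upper bound on the length of such sequences; Section \ref{sec:rates} supplies values. Set
\begin{equation}\label{eq:n}
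\iota=\log\frac{4N|\Sigma|}{\delta},\qquad
n=\Big\lceil\frac{8\kappa p\,\iota}{\eta^2}\Big\rceil,\qquad
D=\Big\lceil\frac{\log(\sqrt p/\eta)}{1-\rho}\Big\rceil .
\end{equation}
Algorithm \ref{alg:anchor} selects the set $\W$ of anchors.

\begin{algorithm}[t]
\caption{Anchor Search}\label{alg:anchor}
\begin{algorithmic}[1]
\State $\W\gets\emptyset$, $\K\gets\eta\B$; the first candidates are all words of depth zero
\Repeat
\For{each candidate $w$, in any fixed order}
\If{$\hat m_w\notin\lambda\K$} add $w$ to $\W$ and set $\K\gets\conv(\K\cup\{\pm\hat m_w\})$
\EndIf
\EndFor
\State Sample all new anchors in one batch
\State The next candidates are the words $w\sigma$ with $w$ a new anchor and $\sigma\in\Sigma$
\Until{a round adds no anchor}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm \ref{alg:anchor} selects at most $N$ anchors and uses at most $NnhD$ transitions in at most $D$ batches. On termination,
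\begin{equation}\label{eq:closed}
m_\sigma\in\lambda\K\quad\text{and}\quad\hat m_{w\sigma}\in\lambda\K\qquad\text{for all }\sigma\in\Sigma,\ w\in\W .
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|\hat m_{w\sigma}-m_{w\sigma}\|\le\eta\quad\text{and}\quad|\hat r_{w\sigma}-r_{w\sigma}|\le H\eta\qquad\text{for all }\sigma\in\Sigma,\ w\in\W .
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:search}.\end{proof}

\noindent{\bf The Critic.}
Write $\hat\Gamma_{w\theta}=\hat m_w-\bar\gamma\hat m_{w\theta}$. For $\theta\in\Theta$ and $\sigma=(\theta,u)$, the critic solves the convex programs
\begin{align}
\hat\xi_\theta&\in\arg\min_{\|\xi\|\le H}\ \max_{w\in\W}\big|\xi^\top\hat\Gamma_{w\theta}-\hat r_{w\theta}\big|,\label{eq:c1}\\
\hat\zeta_\sigma&\in\arg\min_{\|\zeta\|\le H^2}\ \max_{w\in\W}\big|\zeta^\top\hat\Gamma_{w\theta}-\hat r_{w\sigma}-\bar\gamma\,\hat\xi_\theta^\top\hat m_{w\sigma}\big|,\label{eq:c2}
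\end{align}
where an empty maximum is zero. It reports $\hat J(\theta)=\hat\xi_\theta^\top m_\theta$ and
\begin{equation}\label{eq:c3}
\hat g(\theta)\in\arg\min_{g\in\R^d}\ \max_{u\in\mathcal U}\Big|u^\top g-hB\big(\hat\xi_\theta^\top m_{(\theta,u)}+\hat\zeta_{(\theta,u)}^\top m_\theta\big)\Big| .
\end{equation}

\begin{theorem}\label{thm:critic}
On the event \eqref{eq:good}, every $\theta\in\Theta$ satisfies
\[
|\hat J(\theta)-J(\theta)|\le\sqrt\epsilon/4,\qquad\|\hat g(\theta)-\nabla J(\theta)\|\le\sqrt\epsilon/4 .
\]
\end{theorem}

\begin{proof}
\emph{Stability.} We measure errors in the norm
\[
\|z\|_*=\max_{v\in\K}z^\top v=\max\Big\{\eta\|z\|,\ \max_{w\in\W}|z^\top\hat m_w|\Big\}.
\]
By \eqref{eq:closed}, $|z^\top\hat m_w|\le|z^\top\hat\Gamma_{w\theta}|+\bar\gamma\lambda\|z\|_*$ for every anchor $w$. Since $\bar\gamma\lambda\le\rho\le1-1/(3H)$,
\begin{equation}\label{eq:stab}
\|z\|_*\le3H\max\Big\{\eta\|z\|,\ \max_{w\in\W}|z^\top\hat\Gamma_{w\theta}|\Big\}.
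\end{equation}

\emph{Values.} Each anchor has depth zero or extends another anchor by one letter. So $\hat\Gamma_{w\theta}$ is within $2\eta$ of $m_w-\bar\gamma m_{w\theta}$. By \eqref{eq:b1}, the objective of \eqref{eq:c1} is at most $3H\eta$ at the feasible point $\xi_\theta$, and hence also at $\hat\xi_\theta$. The difference $z=\hat\xi_\theta-\xi_\theta$ therefore has $|z^\top\hat\Gamma_{w\theta}|\le6H\eta$ and $\|z\|\le2H$. By \eqref{eq:stab},
\[
\|\hat\xi_\theta-\xi_\theta\|_*\le18H^2\eta .
\]
As $m_\theta\in\lambda\K$, the error in $\hat J(\theta)$ is at most $18\lambda H^2\eta\le\sqrt\epsilon/4$.

\emph{Gradients.} By \eqref{eq:b2} and \eqref{eq:closed}, each residual in \eqref{eq:c2} at $\zeta_\sigma$ is at most
\[
2H^2\eta+H\eta+\bar\gamma|\xi_\theta^\top(\hat m_{w\sigma}-m_{w\sigma})|+\bar\gamma|(\hat\xi_\theta-\xi_\theta)^\top\hat m_{w\sigma}|
\le4H^2\eta+18\bar\gamma\lambda H^2\eta\le22H^2\eta .
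\]
The same argument now gives $\|\hat\zeta_\sigma-\zeta_\sigma\|_*\le3H\cdot44H^2\eta=132H^3\eta$. By \eqref{eq:b3} and \eqref{eq:closed}, the objective of \eqref{eq:c3} at $\nabla J(\theta)$ is at most $150\,hB\lambda H^3\eta=\sqrt\epsilon/16$. Thus $|u^\top(\hat g(\theta)-\nabla J(\theta))|\le\sqrt\epsilon/8$ for all $u\in\mathcal U$. The norm of a vector is at most twice its largest inner product with a $(1/2)$-net of the sphere, which proves the claim.
\end{proof}

The vector $\hat\xi_\theta$ may be far from $\xi_\theta$ in Euclidean norm. Only its action on $\K$ matters, and this is why no eigenvalue of a feature covariance matrix appears.

\section{Convergence Rate of Generic Anchored Actor-Critic}\label{sec:generic}

The actor starts at the parameter that the critic rates highest and then follows the estimated gradient (Algorithm \ref{alg:ac}). Neither step draws new samples.

\begin{algorithm}[t]
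\caption{Anchored Actor-Critic}\label{alg:ac}
\begin{algorithmic}[1]
\State Run Algorithm \ref{alg:anchor}
\State $k\gets0$; let $\theta_0$ maximize $\hat J$ over $\{\theta\in\Theta:\|\theta\|\le R+\alpha/4\}$
\While{$\|\hat g(\theta_k)\|>3\sqrt\epsilon/4$ and $k\le128LH/\epsilon$}
\State $\theta_{k+1}\gets$ a point of $\Theta$ nearest to $\theta_k+\alpha\,\hat g(\theta_k)/\|\hat g(\theta_k)\|$; \ $k\gets k+1$
\EndWhile
\State \Return $\hat\theta=\theta_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reg} and \ref{as:lin} hold, together with Assumption \ref{as:dens} if $h>1$. Let $(h,\lambda,\rho)$ satisfy \eqref{eq:adm}. With probability at least $1-\delta$, Algorithm \ref{alg:ac} returns a parameter with
\begin{equation}\label{eq:goal}
J(\hat\theta)\ge J^\star_R-\sqrt\epsilon\qquad\text{and}\qquad\|\nabla J(\hat\theta)\|^2\le\epsilon .
\end{equation}
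It uses at most $D$ batches, and its total number of transitions is
\begin{equation}\label{eq:total}
O\Big(\frac{N\kappa\lambda^2h^3B^2H^6pD}{\epsilon}\Big(d\log\frac{2LRH}{\epsilon}+\log\frac N\delta\Big)\Big).
\end{equation}
If $J$ has a global maximizer of norm at most $R$, then on the same event the actor makes at most $64L/\sqrt\epsilon$ updates.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Taking $\delta=\epsilon/(BH^2)^2$ gives $\E\|\nabla J(\hat\theta)\|^2\le2\epsilon$, so the guarantee also holds in expectation, as in \citet{kkr}.

\begin{remark}
The global guarantee tolerates inexact features. Suppose only that $\sup_x|Q_\theta(x)-\xi_\theta^\top\varphi(x)|\le\epsilon_{\rm app}\le H$ for every $\theta$, and enlarge the radius in \eqref{eq:c1} to $2H$. Then \eqref{eq:b1} holds up to $2\epsilon_{\rm app}$, so the objective at $\xi_\theta$ is at most $5H\eta+2\epsilon_{\rm app}$. By \eqref{eq:stab}, $|\hat J-J|\le\sqrt\epsilon/4+13\lambda H\epsilon_{\rm app}$ on $\Theta$. The first step of Appendix \ref{app:main} then gives $J(\theta_0)\ge J_R^\star-\sqrt\epsilon-26\lambda H\epsilon_{\rm app}$.
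\end{remark}

\section{Rates of One-Step and Multi-Step Actor-Critic}\label{sec:rates}

It remains to bound $N$. A short block permits only a small enlargement $\lambda$, and so requires many anchors. A long block requires few anchors but pays the importance factor $\kappa$. Below, $\tilde O$ hides a fixed power of $\log(2pHLR/(\epsilon\delta))$.

\subsection{Arbitrary State and Action Spaces}

\citet{nnr} show that a fixed convex body can be approximated within a factor $1+\tau$ by a polytope with $e^{O(p)}\tau^{-(p-1)/2}$ vertices. We need a bound for points that arrive in arbitrary order and are tested against a growing body.

\begin{lemma}\label{lem:mahler}
If $\lambda=1+\tau$ with $0<\tau\le1$, every escaping sequence has length at most $C^p\tau^{-(p+1)/2}\log(\sqrt p/\eta)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:mahler}.\end{proof}

\begin{corollary}\label{cor:one}
Under Assumptions \ref{as:reg} and \ref{as:lin} alone, \eqref{eq:goal} is attained with probability at least $1-\delta$ using
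\[
\tilde O\big(C^pH^{(p+15)/2}B^2\,d/\epsilon\big)
\]
transitions, in $O(H\log(2pBH/\epsilon))$ batches.
\end{corollary}

\begin{proof}
Take $h=1$, $\tau=1/(3H)$, $\lambda=1+\tau$ and $\rho=1-\tau$. Then $\gamma\lambda=(1-3\tau)(1+\tau)\le\rho^2$, so \eqref{eq:adm} holds. Substitute $\kappa=1$, $D=\lceil3H\log(\sqrt p/\eta)\rceil$ and Lemma \ref{lem:mahler} into \eqref{eq:total}.
\end{proof}

\subsection{Bounded Policy Densities}

Assumption \ref{as:dens} holds with uniform $\beta$ for Gaussian policies with fixed variance and bounded mean, truncated to a box. For a finite action set it holds with $A=|\mathcal A|$. It restricts a single action, and allows the divergence between trajectory laws to grow exponentially with their length.

\begin{lemma}\label{lem:det}
If $\lambda=\sqrt{5p}$, every escaping sequence has length at most $p\log_2(p/\eta^2)$.
\end{lemma}

\begin{proof}
We use the determinant argument from optimal experimental design. For a symmetric convex body $K$, let $\Phi(K)$ be the supremum of $\det M$ over matrices $M=\E[XX^\top]$ with $X$ a finitely supported random vector in $K$. Such a matrix satisfies $\sqrt{y^\top My}\le\max_{x\in K}y^\top x$ for all $y$. If $M$ is nonsingular, $K$ therefore contains $\{x:x^\top M^{-1}x\le1\}$, and any $v\notin\lambda K$ has $v^\top M^{-1}v>5p$. Consequently
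\[
\det\frac{pM+vv^\top}{p+1}=\Big(\frac p{p+1}\Big)^p\Big(1+\frac{v^\top M^{-1}v}p\Big)\det M\ge\frac6e\det M .
\]
Each point of an escaping sequence thus at least doubles $\Phi$. Finally, $\Phi(\eta\B)\ge(\eta^2/p)^p$ and $\Phi(\sqrt p\,\B)\le1$.
\end{proof}

\begin{corollary}\label{cor:multi}
Under Assumptions \ref{as:reg}--\ref{as:dens}, \eqref{eq:goal} is attained with probability at least $1-\delta$ using
\[
\tilde O\big((80p)^{3+(H/2)\log A}\,H^9B^2\,d/\epsilon\big)
\]
transitions, in $O(\log(2pBH/\epsilon))$ batches.
\end{corollary}

\begin{proof}
Take $\rho=1/2$, $\lambda=\sqrt{5p}$ and $h=\lceil\log(80p)/(2\log(1/\gamma))\rceil$. Then $\gamma^h\lambda\le1/4$, so \eqref{eq:adm} holds. Since $\log(1/\gamma)\ge1/H$, we have $h=O(H\log2p)$ and $\kappa\le(80p)^{(H/2)\log A}$. Substitute these bounds and Lemma \ref{lem:det} into \eqref{eq:total}.
\end{proof}

\section{Lower Bounds on the Sample Complexity}\label{sec:lower}

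We now show that the dependence on $p$ in both corollaries is inherent in maximizing $J$. The bounds apply to fully adaptive algorithms that may query a transition from any state-action pair.

\begin{theorem}\label{thm:lower}
There is a number $R_0(p,\gamma)$ such that the following holds for $d\ge1$, $R\ge R_0$ and $\sqrt\epsilon\le\gamma^3/(8p)$. Suppose that an algorithm makes at most $T$ queries. Suppose also that, on every problem satisfying Assumptions \ref{as:reg} and \ref{as:lin} with $B=L_\Theta=1$, it returns $\hat\theta\in\R^d$ with $J(\hat\theta)\ge J_R^\star-\sqrt\epsilon$ with probability at least $3/4$.
\begin{enumerate}[label=(\roman*)]
\item If $p\ge4$, then
\[
T\ge2^{-11}\gamma^6(1-\gamma^4)^{-(p-3)/2}\,\frac{d\log R}\epsilon\ge2^{-11}\gamma^6\Big(\frac H4\Big)^{(p-3)/2}\frac{d\log R}\epsilon .
\]
\item If $H\ge300$ and $p\ge2H+1$, then even if success is required only on problems with four actions,
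\[
T\ge2^{-14}(p-1)^{H/(400\log2H)}\,\frac{d\log R}\epsilon .
\]
\end{enumerate}
\end{theorem}

Both parts use one construction. A \emph{balancing system} consists of:
\begin{itemize}[itemsep=0pt]
\item finite sets $\mathcal Z$ (memories), $\Omega$ (noise) and $\mathcal C$ (controls), a point $z_0\in\mathcal Z$, and a map $F:\mathcal Z\times\Omega\times\mathcal C\to\mathcal Z$;
\item a finite index set $\mathcal V$ of size $M\ge2$;
\item functions $\psi_v:\mathcal Z\to[-1,1]$, $v\in\mathcal V$, that span a space of dimension at most $p-1$;
\item strictly positive distributions $q_v(\cdot\mid z,\omega)$ on $\mathcal C$.
\end{itemize}
With $\omega$ uniform on $\Omega$ and $c\sim q_v(\cdot\mid z,\omega)$, define the \emph{defect}
\[
e_v(z)=\psi_v(z)-\gamma\,\E\,\psi_v(F(z,\omega,c)).
\]
Where the defect vanishes, every multiple of $\psi_v$ satisfies the Bellman equation with zero reward. The environment need reveal nothing there about the value of controller $v$.

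\begin{lemma}\label{lem:red}
Suppose that a balancing system has $\psi_v(z_0)\ge\mu>0$ for all $v$, and that for each $z$ at most $\nu M$ indices have $e_v(z)\ne0$. There is $R_0$, depending only on the system, with the following property. For $d\ge1$, $R\ge R_0$ and $\sqrt\epsilon\le\gamma\mu/8$, any algorithm that succeeds as in Theorem \ref{thm:lower} on problems with $2|\mathcal C|$ actions has
\[
T\ge2^{-11}\,\frac{\gamma^2\mu^2}{\nu}\,\frac{d\log R}{\epsilon}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:red}.\end{proof}

\subsection{Large Action Spaces}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\mathcal V$ be a maximal set of unit vectors in $\R^{p-2}$ with $|v^\top v'|\le\gamma^2$ for $v\ne v'$. By maximality, the double caps $\{z:|v^\top z|>\gamma^2\}$ cover the sphere. A solid cap lies inside the half-ball of radius $\sqrt{1-\gamma^4}$ on the same base. Surface area is monotone under inclusion of convex bodies, so each double cap has normalized area at most $(1-\gamma^4)^{(p-3)/2}$. Hence $M\ge(1-\gamma^4)^{-(p-3)/2}$, and in particular $M\ge2$.

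Let $\mathcal C=\mathcal V\cup(-\mathcal V)$, and let $\mathcal Z$ consist of $\mathcal C$ and one extra point $z_0$. Let $\Omega$ be a singleton and $F(z,\omega,c)=c$. Put $\psi_v(z)=v^\top z$ on $\mathcal C$ and $\psi_v(z_0)=\gamma^2$. These functions span at most $p-1$ dimensions.

If $z\ne\pm v$, then $|\psi_v(z)|\le\gamma^2$. In this case, let $q_v$ choose uniformly from $\mathcal C$ with probability $1-\gamma$, and otherwise choose $\pm v$ with mean sign $\psi_v(z)/\gamma^2$. Then $\E\psi_v(c)=\psi_v(z)/\gamma$, so $e_v(z)=0$. At $z=\pm v$, let $q_v$ be uniform. Apply Lemma \ref{lem:red} with $\mu=\gamma^2$ and $\nu=1/M$, and use $1-\gamma^4\le4/H$.
\end{proof}

\subsection{Four Actions}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Set
\[
G=\lfloor\gamma H/2\rfloor,\qquad l=\Big\lfloor\frac{\log(p-1)}{\log2H}\Big\rfloor\ge1,\qquad k=lG .
\]
Let $\mathcal Z=\{\pm1\}^k$, $\Omega=\{1,\dots,k\}$ and $\mathcal C=\{\pm1\}$. The map $F$ overwrites coordinate $\omega$ of $z$ with $c$. For $v\in\{\pm1\}^k$, let $a_v(z)$ be the fraction of coordinates on which $v$ and $z$ agree. Fix any $z_0$, and let $\mathcal V=\{v:a_v(z_0)\ge1/2\}$, so that $M\ge2^{k-1}$. Put $\psi_v=a_v^l$. These are polynomials of degree at most $l$ on the cube, so their span has dimension at most $(ek/l)^l\le(2H)^l\le p-1$.

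Controller $v$ writes $v_\omega$ with probability $\tau$, and $-v_\omega$ otherwise. The agreement $a=a_v(z)$ then rises by $1/k$ with probability $(1-a)\tau$ and falls by $1/k$ with probability $a(1-\tau)$. Denote the new agreement by $a'$, and suppose that $a\in[0.4,0.6]$. For $\tau=0.9$, Jensen's inequality gives
\[
\frac{\E(a')^l}{a^l}\ge\Big(1+\frac{0.9-a}{ak}\Big)^l\ge1+\frac1{2G}\ge\frac1\gamma .
\]
For $\tau=0.1$, writing $t=l/(ak)\le1$,
\[
\frac{\E(a')^l}{a^l}\le1+0.06(e^t-1)-0.36(1-e^{-t})\le1+0.12t-0.18t<1 .
\]
By continuity, some $\tau=\tau(a)\in[0.1,0.9]$ makes $e_v(z)=0$. For $a\notin[0.4,0.6]$, take $\tau=1/2$.

By Hoeffding's inequality, for each $z$ at most $2e^{-k/50}2^k$ vectors $v$ have $a_v(z)\notin[0.4,0.6]$. So Lemma \ref{lem:red} applies with $\nu=4e^{-k/50}$ and $\mu=2^{-l}\ge1/p$. For $H\ge300$ we have $G/50-\log4\ge H/200$ and $\gamma^2\ge1/2$. Also $l\ge\log(p-1)/(2\log2H)$. Therefore $\gamma^2\mu^2/\nu\ge\frac18(p-1)^{H/(400\log2H)}$.
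\end{proof}

\begin{remark}
The rate $1/\epsilon$ cannot be improved even for stationarity alone. From $s_0$, move to a state $b\in\{\pm1\}^2$ with independent coordinates and mean either $(\Delta,0)$ or $(0,\Delta)$. There, an action $y=\pm1$ earns $y$ and leads to an absorbing state; all other rewards are zero. Let $\pi_\theta$ choose $y$ with mean $(b_1\sin\theta+b_2\cos\theta)/4$. The reward and the indicator of $s_0$ serve as features. For $\Delta=8\sqrt\epsilon/\gamma\le1/2$, the two derivatives of $J$ are $2\sqrt\epsilon\cos\theta$ and $-2\sqrt\epsilon\sin\theta$, so no parameter is $\epsilon$-stationary in both problems. Each transition contributes $O(\Delta^2)$ to the Kullback--Leibler divergence between them. By Pinsker's inequality, $\Omega(\gamma^2/\epsilon)$ transitions are needed.
\end{remark}

\section{Discussion}

A critic that is linear on the policy class makes the whole objective $J$ learnable from one data set, at the parametric rate and without coverage assumptions. The cost grows as $H^{p/2}$ in general, and polynomially in $p$ when densities are bounded and the discount is fixed.

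These results have three limits. First, Algorithm \ref{alg:ac} enumerates a set of size exponential in $d$. The hardness results of \citet{karimi}, proved for a finite-horizon version of the problem, suggest that a polynomial running time requires more structure. Second, when only stationarity is wanted and $d$ or $p$ is large relative to $1/\epsilon$, the dimension-free $O(\epsilon^{-3/2})$ bound can be smaller than ours. Third, Theorem \ref{thm:lower} concerns algorithms that return a parameter, and does not cover those allowed to return a policy outside the class. Closing the gaps of $e^{O(p)}H^{O(1)}$ in part (i), and of $\log H$ in the exponent of part (ii), is left for future work.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:search}}\label{app:search}

The vectors $\hat m_w$ of the anchors, in order of selection, form an escaping sequence. Hence $|\W|\le N$. An anchor of depth $j$ satisfies $\eta<\|\hat m_w\|\le\rho^j\sqrt p$, which forces $j\le D-1$. There are thus at most $D$ batches, and each trajectory has at most $hD$ transitions.

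Every word of depth zero, and every one-letter extension of an anchor, is a candidate in some round. After it is processed, its vector lies in $\lambda\K$, whether or not it was selected. Since $\K$ only grows, \eqref{eq:closed} follows.

For \eqref{eq:good} we use Bernstein's inequality in Hilbert space \citep{pinelis}. If $Y_1,\dots,Y_n$ are i.i.d.\ with $\|Y_i\|\le b$ and $\E\|Y_i\|^2\le V$, then with probability at least $1-2e^{-\iota}$,
\[
\Big\|\frac1n\sum_iY_i-\E Y_1\Big\|\le\sqrt{\frac{2V\iota}n}+\frac{4b\iota}{3n}.
\]
Condition on the history before a given anchor is sampled. Its trajectories are then i.i.d. We have $0\le I_\theta\le\kappa$ and $\E I_\theta=1$, so $\E I_\theta^2\le\kappa$. The two quantities in \eqref{eq:est} are bounded in norm by $cI_\theta$, with $c=\sqrt p$ and $c=H$ respectively. Taking $b=\kappa c$ and $V=\kappa c^2$, the choice \eqref{eq:n} bounds the deviation by
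\[
c\Big(\frac\eta{2\sqrt p}+\frac{\eta^2}{6p}\Big)\le\frac{c\eta}{\sqrt p}.
\]
Projection onto a ball containing $m_{w\sigma}$ cannot increase the error. A union bound over at most $N$ anchors, $|\Sigma|$ letters and two estimates gives failure probability at most $4N|\Sigma|e^{-\iota}=\delta$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The sample bounds follow from Lemma \ref{lem:search}, \eqref{eq:par}, \eqref{eq:n} and $\log|\Sigma|=O(d\log(2LRH/\epsilon))$. For the rest, work on the event \eqref{eq:good}, where Theorem \ref{thm:critic} applies.

A maximizer of $J$ over the ball of radius $R$ is within $\alpha/4$ of a net point, and that point competes in the choice of $\theta_0$. Since $J$ is $BH^2$-Lipschitz and $BH^2\le L$,
\begin{equation}\label{eq:init}
J(\theta_0)\ge J_R^\star-L\alpha/4-2\cdot\sqrt\epsilon/4\ge J_R^\star-\sqrt\epsilon .
\end{equation}

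Consider an update whose unrounded point has norm at most $R'$. Its rounding error is at most $\alpha/4$. The step $v=\theta_{k+1}-\theta_k$ therefore has $\|v\|\le5\alpha/4$ and $\hat g(\theta_k)^\top v\ge(3\alpha/4)\|\hat g(\theta_k)\|$. By smoothness,
\begin{equation}\label{eq:gain}
J(\theta_{k+1})-J(\theta_k)\ge\frac{3\alpha}4\cdot\frac{3\sqrt\epsilon}4-\frac{\sqrt\epsilon}4\cdot\frac{5\alpha}4-L\alpha^2=\frac{\alpha\sqrt\epsilon}8=\frac\epsilon{64L}.
\end{equation}

Suppose that the first $k$ updates are of this kind. As $|J|\le H$, we have $k\le16H/(\alpha\sqrt\epsilon)=128LH/\epsilon$, and so $\|\theta_k-\theta_0\|\le20H/\sqrt\epsilon$. The next unrounded point has norm at most $R+5\alpha/4+20H/\sqrt\epsilon\le R'$. By induction, every update satisfies \eqref{eq:gain}, and the cap on $k$ is never exceeded.

The loop thus ends with $\|\hat g(\hat\theta)\|\le3\sqrt\epsilon/4$, which gives $\|\nabla J(\hat\theta)\|\le\sqrt\epsilon$. By \eqref{eq:init} and \eqref{eq:gain}, $J(\hat\theta)\ge J_R^\star-\sqrt\epsilon$. If $J_R^\star=\sup J$, the total gain is at most $\sqrt\epsilon$, and \eqref{eq:gain} allows at most $64L/\sqrt\epsilon$ updates. \qed

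\subsection{Proof of Lemma \ref{lem:mahler}}\label{app:mahler}

Write $|K|$ for volume and $K^\circ=\{y:y^\top x\le1\text{ for all }x\in K\}$ for the polar body. We use three classical inequalities \citep[see][]{agm}. The Bourgain--Milman and Blaschke--Santal\'o inequalities state that, for an absolute constant $c_0\in(0,1]$ and every origin-symmetric convex body $K\subset\R^p$,
\begin{equation}\label{eq:sant}
c_0^p|\B|^2\le|K|\,|K^\circ|\le|\B|^2 .
\end{equation}
The Rogers--Shephard inequality gives $|P-P|\le4^p|P|$ for every convex body $P\subset\R^p$.

The potential $\Psi(K)=\log(|K|/|K^\circ|)$ is increasing under inclusion. Let $K$ be symmetric, $v\notin(1+\tau)K$ and $K'=\conv(K\cup\{\pm v\})$. We bound $\Psi(K')-\Psi(K)$ from below. Shrinking $v$ only shrinks $K'$, so assume that $v$ lies on the boundary of $(1+\tau)K$. Choose $y_0\in K^\circ$ with $y_0^\top v=1+\tau$, and define
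\[
F=\{y\in K^\circ:y^\top v\ge1\},\qquad G=\conv(F\cup-F).
\]
Since $(K')^\circ=\{y\in K^\circ:|y^\top v|\le1\}$,
\begin{equation}\label{eq:dual}
|K^\circ|-|(K')^\circ|\ge|F| .
\end{equation}

\emph{Growth of the body.} We claim that $x=(1-\tau/4)v+(\tau/8)z$ lies in $K'\setminus K$ for every $z\in G^\circ$. First, $y_0\in F$ gives
\[
y_0^\top x\ge(1-\tau/4)(1+\tau)-\tau/8>1,
\]
so $x\notin K$. Next, take $y\in(K')^\circ$ and write $y^\top v=1-t$ with $t\ge0$. The point $y'=(\tau y+ty_0)/(\tau+t)$ lies in $K^\circ$ and has $(y')^\top v=1$, so $y'\in F$. From $\tau y=(\tau+t)y'-ty_0$ we obtain $\tau|y^\top z|\le\tau+2t$. Hence
\[
y^\top x\le(1-\tau/4)(1-t)+(\tau+2t)/8\le1 .
\]
As $y\in(K')^\circ$ was arbitrary, $x\in K'$. This proves the claim, and with it
\begin{equation}\label{eq:primal}
|K'|-|K|\ge(\tau/8)^p|G^\circ| .
\end{equation}

\emph{Volume of the cap.} Let $F_0=\{y\in K^\circ:y^\top v=1\}$ and $P=\conv(\{0\}\cup F)$. The body $P$ is covered by $F$ and the cone with base $F_0$ and apex $0$. The cone with the same base and apex $y_0$ lies in $F$, and has $\tau$ times the volume of the first cone. So $|P|\le2|F|/\tau$. Since $G\subset P-P$,
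\begin{equation}\label{eq:cap}
|F|\ge(\tau/2)\,4^{-p}|G| .
\end{equation}

\emph{Growth of the potential.} Put $a_1=|K'|/|K|-1$ and $a_2=1-|(K')^\circ|/|K^\circ|$. Combine \eqref{eq:dual}--\eqref{eq:cap}, and apply \eqref{eq:sant} to $G$ and to $K$:
\[
a_1a_2\ge\frac{\tau^{p+1}}{2\cdot32^p}\cdot\frac{|G|\,|G^\circ|}{|K|\,|K^\circ|}\ge\frac{\tau^{p+1}}2\Big(\frac{c_0}{32}\Big)^p=:q^2 .
\]
One of $a_1,a_2$ is therefore at least $q$, and $q\le1$. It follows that
\[
\Psi(K')-\Psi(K)=\log(1+a_1)-\log(1-a_2)\ge q/2 .
\]
Along an escaping sequence, the body grows from $\eta\B$ and stays inside $\sqrt p\,\B$. So $\Psi$ increases by at most $2p\log(\sqrt p/\eta)$ in total, and the length is at most $(4p/q)\log(\sqrt p/\eta)$. \qed

\subsection{Proof of Lemma \ref{lem:red}}\label{app:red}

Let $q_{\min}$ be the least probability assigned by any $q_v$. Let $S=C\log(e/q_{\min})$ for a sufficiently large absolute constant $C\ge8$. Set
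\[
R_0=(16SM)^2,\qquad M'=\lceil R^{d/2}\rceil\ge256,\qquad\Delta=\frac{8\sqrt\epsilon}{\gamma\mu}\le1 .
\]
By a volume argument, the ball of radius $R$ in $\R^d$ contains at least $(R/(8S))^d\ge MM'$ disjoint open balls of radius $2S$. Index $MM'$ of them by $i=(v,j)\in\mathcal I=\mathcal V\times\{1,\dots,M'\}$, and let $\theta^i$ be the center of ball $i$.

\emph{The environments.} There is one environment for each $i^\star\in\mathcal I$, and a null environment with no distinguished index. The states are $s_0$ and the triples $(z,\omega,b)\in\mathcal Z\times\Omega\times\{-1,0,1\}^{\mathcal I}$. An action is a pair $(c,y)\in\mathcal C\times\{\pm1\}$, and its reward is $y$. The next memory is $z'=F(z,\omega,c)$, or $z'=z_0$ when the current state is $s_0$.

The next state is $(z',\omega',b')$, where $\omega'$ is uniform and all random components are independent. If $e_v(z')=0$, then $b'_{(v,j)}=0$ for all $j$. Otherwise $b'_{(v,j)}$ is a random sign, with mean $\Delta$ if $(v,j)=i^\star$ and mean zero if not.

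\emph{The policies.} Fix smooth radial functions $\chi_1,\chi_2:\R^d\to[0,1]$ whose gradients and Hessians have norms bounded by an absolute constant. Choose $\chi_1$ with $\chi_1(0)=1$ and support in the open unit ball. Choose $\chi_2$ equal to one on the unit ball, with support in the open ball of radius two.

At $s_0$, or when $\theta$ lies in none of the balls, $\pi_\theta$ is uniform. If $\theta$ lies in ball $i=(v,j)$, put $t=(\theta-\theta^i)/S$. At state $(z,\omega,b)$, the policy draws $c$ and $y$ independently, with
\[
\Pr(c)\ \propto\ q_v(c\mid z,\omega)^{\chi_2(t)},\qquad\E y=\tfrac14\chi_1(t)\,e_v(z)\,b_i\in[-\tfrac12,\tfrac12].
\]
This family is smooth in $\theta$. The first two derivatives of $\log\Pr(c)$ with respect to the exponent are bounded by $\log(1/q_{\min})$ and its square. Those of $\log\Pr(y)$ with respect to $\chi_1$ are bounded by one. The choice of $S$ thus gives Assumption \ref{as:reg} with $B=L_\Theta=1$.

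\emph{Linearity.} Suppose that $\theta$ lies in ball $i^\star=(v,j)$ and $\chi_1(t)>0$. Then $\chi_2(t)=1$, so the memory evolves under $q_v$. The expected reward on arriving at memory $z$ is $\chi_1(t)\Delta e_v(z)/4$. The expected discounted sum of defects from $z'$ telescopes to $\psi_v(z')$, and hence
\[
Q_\theta\big(s,(c,y)\big)=y+\tfrac14\gamma\chi_1(t)\Delta\,\psi_v(z').
\]
For every other $\theta$, all later rewards have mean zero, so $Q_\theta(s,(c,y))=y$. Thus Assumption \ref{as:lin} holds, with features $y$ and a basis of $\operatorname{span}\{\psi_v\}$ evaluated at $z'$. The features, rewards and policies are the same in all environments.

It also follows that $J(\theta^{i^\star})\ge\gamma\Delta\mu/4=2\sqrt\epsilon$, while $J=0$ outside ball $i^\star$. A successful algorithm must therefore return a point of that ball.

\emph{Information.} For each $v$, draw in advance a list of i.i.d.\ vectors in $\{\pm1\}^{M'}$. Whenever a query has $e_v(z')\ne0$, use the next entry of list $v$ as $(b'_{(v,j)})_j$. Each query reads from at most $\nu M$ lists.

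Let $P_0$ be the law under the null environment. Let $P_v$ be the law when $i^\star=(v,j)$ with $j$ uniform. These laws differ only in list $v$. For its first $n_0=\lfloor\log M'/(2\Delta^2)\rfloor$ entries, the $\chi^2$-divergence of $P_v$ from $P_0$ equals
\[
\frac{(1+\Delta^2)^{n_0}-1}{M'}\le(M')^{-1/2}\le\frac1{16}.
\]
Indeed, under $P_0$ the likelihood ratios for different $j$ are independent, each with mean one and second moment $(1+\Delta^2)^{n_0}$. The total variation distance on these entries is therefore at most $1/8$.

Let $E_v$ be the event that the algorithm either requests entry $n_0+1$ of list $v$ or returns a point in one of the balls $(v,\cdot)$. This event is determined by the first $n_0$ entries of list $v$ and by randomness outside that list. Success gives $P_v(E_v)\ge3/4$, so $P_0(E_v)\ge5/8$. The output lies in at most one ball, and at most $\nu MT$ entries are read in total. Summing over $v$ gives
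\[
\frac{5M}8\le1+\frac{\nu MT}{n_0+1}.
\]
Since $M\ge2$, we conclude that
\[
T\ge\frac{n_0+1}{8\nu}\ge\frac{\log M'}{16\nu\Delta^2}\ge2^{-11}\,\frac{\gamma^2\mu^2}\nu\,\frac{d\log R}\epsilon .
\]
\qed

\end{document}
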